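\documentclass[conference,a4paper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Wm}{\mathcal{W}_m}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\mathrm{diag}}

\begin{document}
\title{Rearrangement in the Matrix Entropy-Power Inequality: The Exact Set of R\'enyi Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Independent real sources with densities are mixed by a real matrix of rank $m\geq2$. We ask whether replacing each source by its symmetric decreasing rearrangement can only lower the R\'enyi entropy of the mixture. For a positive order, this holds for all such matrices and sources exactly when the order is at least $m$ or is an integer at least $2$. For Shannon's entropy, it fails for every matrix whose columns do not lie on $m$ lines. At the finite orders where it holds, the equality case is settled for bounded densities with strictly decreasing rearrangements.
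\end{abstract}

\section{Introduction}

Let $X=(X_1,\ldots,X_n)^t$ have independent real components, or \emph{sources}, with densities $f_1,\ldots,f_n$, and let $\A$ be a real $m\times n$ matrix of rank $m$. The matrix entropy-power inequality (EPI) of Zamir and Feder~\cite{ZF93} reads
\begin{equation}\label{mepi}
h(\A X)\geq h(\A X^G),
\end{equation}
where the $X_j^G$ are independent normal variables with $h(X_j^G)=h(X_j)$. Rioul and Zamir~\cite{RZ19} proved it by transportation and determined when it is an equality. It has since been unified with the Brascamp--Lieb inequality~\cite{AJN22}. In these results the sources are always compared with normal ones.

For a single row, a finer comparison is available. Let $f^\star$ be the symmetric decreasing rearrangement of $f$: the even function, nonincreasing in $|x|$, whose superlevel sets have the same measures as those of $f$. Let $X^\star$ have independent components with densities $f_j^\star$. Write $h_\alpha=\frac1{1-\alpha}\log\int p^\alpha$ for the R\'enyi entropy of a density $p$, with the usual limits $h_0$, $h_1=h$ and $h_\infty$. Wang and Madiman~\cite{WM14} proved that, for $m=1$ and every order $\alpha$,
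\begin{equation}\label{R}
h_\alpha(\A X)\geq h_\alpha(\A X^\star).
\end{equation}
Rearrangement preserves the entropy of each source. Hence~\eqref{R} for $\alpha=1$ refines Shannon's EPI, while for $\alpha=0$ it is the Brunn--Minkowski inequality on the line.

The question of whether~\eqref{R} extends to matrices goes back, as far as we know, to~\cite{WM14}. A positive answer would refine~\eqref{mepi} in the same way, and the known cases point to one. For $\alpha=0$, \eqref{R} is the matrix Brunn--Minkowski inequality~\cite{ZF98}. For $\alpha=2,3,\ldots$, the integral $\int p^\alpha$ is multilinear in copies of the $f_j$, and~\eqref{R} follows from the inequality of Rogers~\cite{Rogers57} and Brascamp, Lieb and Luttinger~\cite{BLL74}. Neither argument reaches Shannon's entropy or the non-integer orders.

In this paper we answer the question for every order $0<\alpha\leq\infty$ and every $m\geq2$. Inequality~\eqref{R} holds for all real matrices of rank $m$ and all sources \emph{if and only if} $\alpha$ belongs to
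\begin{equation}\label{wallach}
\Wm=\{2,3,\ldots,m\}\cup[m,\infty]
\end{equation}
(Theorems~\ref{thm-pos} and~\ref{thm-class}). For $0<\alpha<2$, which includes Shannon's entropy, we also decide~\eqref{R} for each individual matrix: it holds only when the problem splits into $m$ single rows (Theorem~\ref{thm-low}). We then settle the equality case for finite $\alpha\in\Wm$ and bounded densities with strictly decreasing rearrangements, and extend the positive result to complex and vector sources with real coefficients. Finally, we show that the transportation bound of~\cite{RZ19}, unlike the entropy itself, is never increased by rearrangement. Complex coefficients are not treated, nor is the exact set of orders above $2$ for an individual matrix.

Sets shaped like~\eqref{wallach} are familiar from Wishart laws~\cite{Gindikin75} and entrywise powers of positive matrices~\cite{FH77}. Here too the threshold comes from a determinant, of size $m+1$.

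\section{A Proof of the Inequality by Sliding}\label{sec-pos}

Throughout, $p$ and $q$ denote the densities of $\A X$ and $\A X^\star$. They are multilinear in the source densities, and we keep the notation when these are not normalized. Multiplying an $f_j$ by a constant does not affect~\eqref{R}.

\begin{theorem}\label{thm-pos}
Let $\Phi$ be continuous on $[0,\infty)$ and smooth on $(0,\infty)$, with $\Phi(0)=0$ and $\Phi^{(k)}\geq0$ for $1\leq k\leq m+1$. For every real $\A$ of rank $m$ and all bounded densities $f_j$,
\begin{equation}\label{phi}
\int\Phi(p)\leq\int\Phi(q).
\end{equation}
Consequently, if $m\geq2$ and $\alpha\in\Wm$, then~\eqref{R} holds for arbitrary densities.
\end{theorem}

The second assertion follows from the first. The derivatives of $\Phi(v)=v^\alpha$ have the signs of $\alpha(\alpha-1)\cdots(\alpha-k+1)$, which are nonnegative for $k\leq m+1$ when $\alpha\in\Wm$ is finite. Unbounded densities are handled by monotone convergence, since $\min(f,M)^\star=\min(f^\star,M)$. Letting $\alpha\to\infty$ gives the order $\infty$.

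The proof of~\eqref{phi} has two ingredients. One is the sliding of intervals from~\cite{BLL74}. The other is the device of Royen's proof of the Gaussian correlation inequality~\cite{Royen14}, in which differentiating a Laplace transform adds two degrees of freedom. Sliding Gaussians and determinants were also used for non-integer powers by Bennett, Carbery and Tao~\cite{BCT06}.

\subsection{Reduce to step functions}\label{stepA}

If the columns indexed by $S$ form an invertible matrix $\A_S$, then
\begin{equation}\label{bound}
p\leq|\det\A_S|^{-1}\prod_{j\in S}\|f_j\|_\infty\prod_{j\notin S}\|f_j\|_1 .
\end{equation}
The function $\Phi$ is convex and nondecreasing, hence Lipschitz on bounded intervals. So $\int\Phi(p)$ is continuous under uniformly bounded $L^1$ convergence of the $f_j$. Rearrangement is a contraction in $L^1$, so the same is true of $\int\Phi(q)$. We may therefore assume that
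\begin{equation}\label{layers}
f_j=\sum_l w_{jl}\one_{E_{jl}},\qquad f_j^\star=\sum_l w_{jl}\one_{E_{jl}^\star}.
\end{equation}
Here the sums are finite and $w_{jl}>0$. The sets $E_{jl}$ are nested in $l$, each is a finite union of disjoint bounded intervals, and $E_{jl}^\star$ is the centered interval of the same measure.

\subsection{Slide the intervals}\label{stepB}

Multiply the center of every interval in~\eqref{layers} by $t$, keep its length, and let $t$ decrease from $1$. When two intervals of the same set $E_{jl}$ touch, merge them and start again. After finitely many stages each $E_{jl}$ has become $E_{jl}^\star$, and $p$ has become $q$.

During one stage, multilinearity shows that the density of the mixture is a finite sum
\begin{equation}\label{pt}
p_t(y)=\sum_\omega k_\omega(y-tc_\omega),\qquad c_\omega\in\R^m .
\end{equation}
Each $k_\omega$ is a multiple of the density of the image of a centered box under $\A$. It is even, bounded and compactly supported, and it is log-concave~\cite{Prekopa73}. It remains to prove the following lemma.

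\begin{lemma}\label{lem-mono}
For such functions $k_\omega$ and any vectors $c_\omega$, the integral $I(t)=\int\Phi(p_t)$ is nonincreasing in $t\geq0$.
\end{lemma}

\subsection{Reduce to functions of squared linear forms}

The superlevel sets of $k_\omega$ are bounded, symmetric and convex. So $k_\omega$ can be approximated from below in $L^1$ by positive combinations of indicators of symmetric polytopes. Such a polytope is a finite intersection of slabs $\{(u\cdot y)^2\leq r^2\}$, whose indicators can be smoothed. After relabeling the terms, we may assume that
\[
k_\omega(y)=\prod_{i\in N_\omega}\varphi_i\bigl((u_i\cdot y)^2\bigr).
\]
The sets $N_\omega$ partition $\{1,\ldots,N\}$, and the vectors $u_i$, $i\in N_\omega$, span $\R^m$ for each $\omega$. Each $\varphi_i\geq0$ is smooth, nonincreasing and zero for large arguments. Replacing $\Phi$ by $\Phi(\cdot+\eps)-\Phi(\eps)$, we may also assume that $\Phi$ is smooth at $0$. Put
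\[
P(s)=\sum_\omega\prod_{i\in N_\omega}\varphi_i(s_i),\qquad G=\Phi\circ P,
\]
and $b_i=-u_i\cdot c_\omega$ for $i\in N_\omega$. Then
\begin{equation}\label{I}
I(t)=\int_{\R^m}G\bigl(s(y,0,t)\bigr)\,dy,
\end{equation}
where, for $z\in\C^m$,
\[
s_i(y,z,t)=(u_i\cdot y+b_it)^2+|u_i\cdot z|^2 .
\]

\subsection{Add two dimensions}

For a set $S$ of $m+1$ indices, let $D_S$ be the determinant with rows $(u_i,b_i)$, $i\in S$. Write $\partial_S=\prod_{i\in S}\partial/\partial s_i$.

\begin{lemma}\label{lem-lift}
If the $u_i$ span $\R^m$ and $G\in C_c^\infty(\R^N)$, the integral~\eqref{I} satisfies
\begin{multline}\label{lift}
I'(t)=-\frac{2t}{\pi^m}\sum_{|S|=m+1}D_S^2\\
\times\int_{\R^m\times\C^m}(-1)^{m+1}(\partial_SG)\bigl(s(y,z,t)\bigr)\,dy\,dz .
\end{multline}
\end{lemma}

\begin{IEEEproof}
First take $G(s)=e^{-\tau\cdot s}$ with all $\tau_i>0$. Put
\begin{align*}
\Delta&=\det\sum_i\tau_iu_iu_i^t,\\
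\Delta_1&=\det\sum_i\tau_i\binom{u_i}{b_i}\binom{u_i}{b_i}^{\!t}=\sum_{|S|=m+1}D_S^2\prod_{i\in S}\tau_i ,
\end{align*}
where the last equality is the Cauchy--Binet formula. Completing the square gives $I(t)=\pi^{m/2}\Delta^{-1/2}e^{-t^2\Delta_1/\Delta}$, so that $I'(t)=-2t(\Delta_1/\Delta)I(t)$. On the other hand, $(-1)^{m+1}\partial_SG=G\prod_{i\in S}\tau_i$ and
\[
\int_{\C^m}e^{-\sum_i\tau_i|u_i\cdot z|^2}dz=\frac{\pi^m}{\Delta}.
\]
This proves~\eqref{lift} for such $G$. Both sides are holomorphic in $\tau$ on $\{\operatorname{Re}\tau_i>0\}$, so the identity persists there.

For $G\in C_c^\infty$, Fourier inversion of $e^{\sum s_i}G(s)$ writes $G$ as an integral of exponentials $e^{-\tau\cdot s}$ with $\operatorname{Re}\tau_i=1$, against a rapidly decreasing weight. These exponentials have modulus $e^{-\sum s_i}$, which has Gaussian decay in $(y,z)$. We may thus differentiate and exchange the integrals.
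\end{IEEEproof}

Our function $G=\Phi\circ P$ need not have compact support. However, for bounded $t$ and large $|y|+|z|$, each product in $P$ has a factor that vanishes near $s(y,z,t)$. Multiplying $G$ by a cutoff equal to $1$ on a large ball then changes neither side of~\eqref{lift}. Hence~\eqref{lift} applies.

\subsection{Apply the chain rule}

Since the $\varphi_i$ are nonnegative and nonincreasing, $(-1)^{|B|}\partial_BP\geq0$ for every set $B$ of distinct indices. The chain rule gives
\[
(-1)^{m+1}\partial_SG=\sum_\Pi\Phi^{(|\Pi|)}(P)\prod_{B\in\Pi}(-1)^{|B|}\partial_BP ,
\]
where $\Pi$ runs over the partitions of $S$. A partition has at most $m+1$ blocks, so every term is nonnegative. By~\eqref{lift}, $I'(t)\leq0$ for $t\geq0$. This proves Lemma~\ref{lem-mono} and Theorem~\ref{thm-pos}.

\begin{remark}\label{rem-range}
Sliding preserves $\|f_j\|_1$ and keeps $f_j$ below its initial maximum. By~\eqref{bound}, the signs of the $\Phi^{(k)}$ are needed only on a bounded interval, determined by $\A$ and the $\|f_j\|_\infty$.
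\end{remark}

\section{Counterexamples at the Remaining Orders}\label{sec-neg}

All the counterexamples have bounded, compactly supported densities, and they rely on the same elementary move. Let $U_\eta$ be the uniform density on $[-\eta,\eta]$. Given $0<s<s'$ and a small $\theta>0$, put
\begin{equation}\label{E}
E=[-s,s-\theta]\cup[s',s'+\theta],\qquad E^\star=[-s,s].
\end{equation}
For small $\eta$ and any $\sigma>0$, the rearrangement of $U_\eta+\sigma\one_E$ is $U_\eta+\sigma\one_{E^\star}$. If $\kappa$ is continuous and $\kappa(s)<\kappa(s')$, then $\int_E\kappa>\int_{E^\star}\kappa$ for small $\theta$.

\subsection{Orders below two}

\begin{theorem}\label{thm-low}
Let $0<\alpha<2$ and let $\A$ have rank $m$. Inequality~\eqref{R} holds for all bounded, compactly supported source densities if and only if the columns of $\A$ lie on $m$ lines through the origin.
\end{theorem}

In particular, there are independent $X_1,X_2,X_3$ with
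\[
h(X_1+X_3,\,X_2+X_3)<h(X_1^\star+X_3^\star,\,X_2^\star+X_3^\star).
\]

\begin{IEEEproof}
Left multiplication of $\A$ by an invertible matrix adds the same constant to both sides of~\eqref{R}. If the columns lie on $m$ lines, we may thus assume that the rows involve disjoint groups of sources, and apply~\cite{WM14} to each row.

For the converse, let $\Phi(v)=v^\alpha/(\alpha(\alpha-1))$, or $v\log v$ if $\alpha=1$. Then $\Phi''(v)=v^{\alpha-2}$, and~\eqref{R} is equivalent to $\int\Phi(p)\leq\int\Phi(q)$. We first treat the mixture $(X_1+X_3,X_2+X_3)$.

\emph{Expansion around a flat source.} Let $J=[-\frac12,\frac12]$ and
\[
f_1=f_2=f=\one_J+\eps\one_{[-5,5]},\qquad f_3=\one_{[-13,13]}+\tau g,
\]
where $g\geq0$ is a step function supported in $[-3,3]$. Then $f^\star=f$, and $f_3^\star$ is obtained by replacing $g$ with $g^\star$. We have $p=p_0+\tau p_g$, where
\[
p_g(y)=\int g(t)f(y_1-t)f(y_2-t)\,dt .
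\]
Let $\rho=f*f$. Wherever $p_g(y)\neq0$, we have $p_0(y)=\rho(y_1-y_2)$ and $p_g\leq\|g\|_\infty\,p_0$. Taylor's formula therefore gives
\begin{multline}\label{taylor}
\int\Phi(p)=C_0+\tau C_1\int g\\
+\frac{\tau^2}2\iint\kappa(t-t')g(t)g(t')\,dt\,dt'+O(\tau^3),
\end{multline}
where $C_0,C_1$ do not depend on $g$, and
\begin{align*}
\kappa(x)&=\int_{|u|<10}\rho(u)^{\alpha-2}M_x(u)\,du,\\
M_x(u)&=\int f(v)f(v+u)f(v+x)f(v+u+x)\,dv .
\end{align*}
We have $M_x\leq\|f\|_\infty^2\rho$ and $\rho(u)\geq\eps^2(10-|u|)$. Since $\alpha>0$, $\kappa$ is finite and continuous.

\emph{The kernel is not monotone.} Let $x\in\{1,2\}$, let $\Lambda(u)=(1-|u|)_+$, and let $\eps\to0$. For $|u|\leq4$,
\begin{align*}
\rho(u)&=\Lambda(u)+2\eps+\eps^2(10-|u|),\\
M_x(u)&=\eps^2\bigl(2\Lambda(u)+\Lambda(u-x)+\Lambda(u+x)\bigr)+O(\eps^3).
\end{align*}
On this range $(\rho/2\eps)^{\alpha-2}$ is at most $1$. As $\alpha<2$, it tends to $0$ for $|u|<1$ and to $1$ for $|u|>1$.

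For $|u|>4$ and almost every $v$, at most one of the four arguments in $M_x$ lies in $J$. One of the products $f(v)f(v+u)$ and $f(v+x)f(v+u+x)$ is then at most $\eps^2$, so $M_x\leq2\eps^2\rho$. This range contributes $O(\eps^2+\eps^{2\alpha})=o(\eps^\alpha)$ to $\kappa(x)$. Hence
\[
\frac{\kappa(x)}{2^{\alpha-2}\eps^\alpha}\longrightarrow2\int_1^\infty\Lambda(u-x)\,du=x\qquad(x=1,2).
\]
Fix $\eps$ so small that $\kappa(1)<\kappa(2)$.

Take $g=U_\eta+\sigma\one_E$, with $s=1$ and $s'=2$ in~\eqref{E}. The double integral in~\eqref{taylor} exceeds its value for $g^\star$ by
\[
2\sigma\Bigl(\int_E\kappa*U_\eta-\int_{E^\star}\kappa*U_\eta\Bigr)+O(\sigma^2).
\]
This is positive if we choose $\theta$, $\eta$ and $\sigma$ small, in that order. For small $\tau$ we obtain $\int\Phi(p)>\int\Phi(q)$.

\emph{A general matrix.} Suppose that the columns do not lie on $m$ lines. Use row operations, and permute and rescale the sources. We may then assume that the first $m$ columns form the identity matrix and that column $m+1$ begins with $(1,1)$. Give sources $1$, $2$ and $m+1$ the three densities above, and give sources $3,\ldots,m$ the density $\one_{[-N,N]}$. Omit the other sources for the moment.

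For some constant $C$, the density $p(y)$ equals the planar density $\bar p(y_1,y_2)$ constructed above when $\max_{j\geq3}|y_j|\leq N-C$. It vanishes when this maximum exceeds $N+C$, and it is at most $\bar p(y_1,y_2)$ everywhere. Thus
\[
\int\Phi(p)=(2N)^{m-2}\Bigl(\int\Phi(\bar p)+O(1/N)\Bigr),
\]
and likewise for $q$. The violation persists for large $N$. Finally, give the omitted sources the density $U_{\eta'}$. As $\eta'\to0$, the new $p$ and $q$ converge to the old ones in $L^1$, with bounded values and supports, so the violation persists again.
\end{IEEEproof}

\subsection{Non-integer orders below $m$}

We now argue by induction, raising the order and the number of rows by one at each step. For a vector $a$, let $\lambda_{a,L}$ be the image of Lebesgue measure on $[-L,L]$ under $t\mapsto ta$. Let $\mathcal S_m$ be the set of functions on $\R^m$ of the form
\[
g=k*(\delta_0+w_1\lambda_{a_1,L_1})*\cdots*(\delta_0+w_r\lambda_{a_r,L_r}),
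\]
where $w_i>0$ and $k$ is a positive multiple of the indicator of a centered box. These functions are bounded and compactly supported. For $\alpha>1$, define the continuous function
\[
C_{g,\alpha}(z)=\int g(y)^{\alpha-1}g(y-z)\,dy .
\]

\begin{definition}
A pair $(\alpha,m)$ with $\alpha>1$ is \emph{reversing} if $C_{g,\alpha}(sb)<C_{g,\alpha}(s'b)$ for some $g\in\mathcal S_m$, $b\in\R^m$ and $0<s<s'$.
\end{definition}

\begin{lemma}\label{lem-rev}
If $(\alpha,m)$ is reversing, then~\eqref{R} fails at order $\alpha$ for some matrix of rank $m$.
\end{lemma}

\begin{IEEEproof}
Let $\nu_E$ be the image of $\one_E(x)\,dx$ under $x\mapsto xb$. As $\sigma\to0$,
\[
\int(g+\sigma g*\nu_E)^\alpha=\int g^\alpha+\alpha\sigma\int_EC_{g,\alpha}(xb)\,dx+o(\sigma).
\]
For small $\theta$ and $\sigma$, this is larger for the set $E$ of~\eqref{E} than for $E^\star$. Take the matrix whose columns are the coordinate vectors, the $a_i$ and $b$. Its sources are the uniform factors of $k$, the densities $U_\eta+w_i\one_{[-L_i,L_i]}$, and $U_\eta+\sigma\one_E$. Only the last one is changed by rearrangement. As $\eta\to0$, $p$ and $q$ converge in $L^\alpha$ to $g+\sigma g*\nu_E$ and $g+\sigma g*\nu_{E^\star}$. So $\int p^\alpha>\int q^\alpha$ for small $\eta$.
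\end{IEEEproof}

\begin{lemma}\label{lem-base}
If $1<\alpha<2$, then $(\alpha,2)$ is reversing.
\end{lemma}

\begin{IEEEproof}
Put $\beta=\alpha-1\in(0,1)$ and $Q=[-1,1]^2$. Let $\lambda_1,\lambda_2,\lambda_3$ be the measures $\lambda_{a,L}$ with directions $(1,0)$, $(0,1)$, $(1,1)$ and with $L=200,200,100$. Set
\begin{align*}
g&=\one_Q*(\delta_0+\eps\lambda_1)*(\delta_0+\eps\lambda_2)*(\delta_0+\eps\lambda_3)\\
&=\one_Q+\eps T+\eps^2B_\eps ,
\end{align*}
where $T=T_1+T_2+T_3$ and $T_i=\one_Q*\lambda_i$. The function $B_\eps$ is uniformly bounded and is constant on $[-99,99]^2$. The $T_i$ are supported in the strips
\[
|y_2|\leq1,\qquad|y_1|\leq1,\qquad|y_1-y_2|\leq2 .
\]
Inside $[-99,99]^2$, each $T_i$ is positive in its open strip and constant along it.

Let $z=(s,-s)$ with $s\in\{3,5\}$. The squares $Q\pm z$ miss all three strips, so $g$ takes the constant value $\eps^2B_\eps(0)$ on them. The contributions of $y\in Q$ and $y\in Q+z$ to $C_{g,\alpha}(z)$ therefore do not depend on $s$. The remaining contribution is $\eps^\alpha(K(s)+o(1))$, where
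\begin{align*}
K(s)&=\int T(y)^\beta\,T(y-z)\,dy\\
&=\sum_{i,j}\int T_i(y)^\beta T_j(y-z)\,dy-\int D(y)T(y-z)\,dy
\end{align*}
and $D=\sum_iT_i^\beta-T^\beta$.

The terms with $i=j$ vanish. Those with $i\neq j$ are integrals over a complete crossing of two strips, and do not depend on $s$. Since $\beta<1$, $D$ is nonnegative, and is positive exactly where two of the $T_i$ are. That region lies in $\{|y_1|,|y_2|\leq3,\ |y_1-y_2|\leq2\}$, which the shifted strips miss when $s=5$. When $s=3$, both $D(y)$ and $T_2(y-z)$ are positive near $y=(5/2,3/4)$. Hence $K(3)<K(5)$, and a small $\eps$ gives the claim.
\end{IEEEproof}

\begin{lemma}\label{lem-step}
If $(\beta,m)$ is reversing, so is $(\beta+1,m+1)$.
\end{lemma}

\begin{IEEEproof}
Let $g,b,s,s'$ be given by the definition, and put
\[
\psi(t)=\int\bigl(g(y)+wg(y-tb)\bigr)^\beta dy .
\]
As $w\to0$, $\psi(t)=\int g^\beta+\beta wC_{g,\beta}(tb)+o(w)$. Fix $w>0$ such that $\psi(s)<\psi(s')$.

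\emph{Turning $t$ into a coordinate.} Let $L=s'+2$ and $\eta<\min(1,s/2)$. On $\R^m\times\R$, define
\[
g_1=(g\otimes U_\eta)*(\delta_0+\eps\lambda_{(0,1),L})*(\delta_0+\eps w\lambda_{(b,1),2L}),
\]
and consider
\begin{gather*}
v(t)=\int g_1(y,t)^\beta dy,\qquad r(t)=\int g_1(y,t)\,dy,\\
H(x)=\int v(t)\,r(t-x)\,dt .
\end{gather*}
Fix $\eta$ and let $\eps\to0$. We have $r=\|g\|_1U_\eta+\eps r_1$, where $r_1$ is uniformly bounded and is constant on $|t|\leq L-\eta$. Also $v(t)=O(\eps^\beta)$ for $|t|>\eta$. For $\eta<|t|\leq L-\eta$, we have $v(t)=\eps^\beta(\psi_\eta(t)+o(1))$ uniformly, where
\[
\psi_\eta(t)=\int\Bigl(g(y)+w\!\int\! g(y-t'b)U_\eta(t-t')\,dt'\Bigr)^{\!\beta}dy .
\]
Let $x\in\{s,s'\}$. For $|t|\leq\eta$ we have $r(t-x)=\eps r_1(0)$, so this range contributes the same amount to $H(s)$ and $H(s')$. The range $|t|>\eta$ contributes
\[
\eps^\beta\bigl(\|g\|_1(\psi_\eta*U_\eta)(x)+o(1)\bigr).
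\]
As $\eta\to0$, $\psi_\eta\to\psi$ locally uniformly. Choosing first $\eta$ and then $\eps$ small, we obtain $H(s)<H(s')$.

\emph{Reading $H$ along a line.} Choose $R$ so that $g_1$ is supported in $\{\max_j|y_j|\leq R\}$. Choose $N$ and $M$ with $Ns>2R$ and $M>Ns'+2R$. Let $e_1,\ldots,e_m$ be the first $m$ coordinate vectors of $\R^{m+1}$, let $b'=(N,\ldots,N,1)$, and set
\[
g_2=g_1*(\delta_0+\sigma\lambda_{e_1,M})*\cdots*(\delta_0+\sigma\lambda_{e_m,M})\in\mathcal S_{m+1}.
\]
If exactly $k$ coordinates of $y$ exceed $R$ in absolute value, then $g_2(y,t)=O(\sigma^k)$. For $x\in\{s,s'\}$, the other $m-k$ coordinates exceed $R$ in absolute value after the shift by $xb'$. So
\[
g_2(y,t)^\beta\,g_2\bigl((y,t)-xb'\bigr)=O(\sigma^{\beta k+m-k}).
\]
Since $\beta>1$, this is $o(\sigma^m)$ unless $k=0$. When $k=0$, we have $g_2(y,t)=g_1(y,t)+O(\sigma)$, and the choice of $N$ and $M$ gives $g_2((y,t)-xb')=\sigma^mr(t-x)$ exactly. Therefore
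\[
C_{g_2,\beta+1}(xb')=\sigma^m\bigl(H(x)+o(1)\bigr),
\]
and a small $\sigma$ completes the proof.
\end{IEEEproof}

We can now state the complete answer.

\begin{theorem}\label{thm-class}
Let $m\geq2$ and $0<\alpha\leq\infty$. Inequality~\eqref{R} holds for every $n$, every real $m\times n$ matrix of rank $m$ and all independent sources with densities if and only if $\alpha\in\Wm$.
\end{theorem}

\begin{IEEEproof}
Sufficiency is Theorem~\ref{thm-pos}. Theorem~\ref{thm-low} excludes $0<\alpha<2$. Any other $\alpha\notin\Wm$ lies in $(k-1,k)$ for an integer $3\leq k\leq m$. By Lemmas~\ref{lem-base} and~\ref{lem-step}, $(\alpha,k)$ is reversing, so Lemma~\ref{lem-rev} gives a counterexample with $k$ rows. Append $m-k$ new uniform sources as additional outputs. This adds the same constant to both sides of~\eqref{R}.
\end{IEEEproof}

\section{The Equality Case}

The answer involves the same notions as for~\eqref{mepi}.

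\begin{definition}[\!\cite{RZ19}]
The source $X_j$ is \emph{present} if the $j$th column of $\A$ is nonzero. It is \emph{recoverable} if the $j$th coordinate vector belongs to the row space of $\A$.
\end{definition}

We use the following theorem of Burchard~\cite{Burchard96}. Let $E_1,\ldots,E_k\subset\R$, $k\geq3$, have finite measures, each smaller than the sum of the others. If $\one_{E_1}*\cdots*\one_{E_k}(0)$ equals its value for the sets $E_i^\star$, then up to null sets the $E_i$ are intervals whose centers add up to zero.

\begin{theorem}\label{thm-eq}
Let $m\geq2$ and let $\alpha\in\Wm$ be finite. Assume that each $f_j$ is bounded and that each $f_j^\star$ is strictly decreasing on $(0,\infty)$. Then~\eqref{R} is an equality if and only if, for every present and unrecoverable source, $f_j$ is almost everywhere a translate of $f_j^\star$.
\end{theorem}

\begin{IEEEproof}
Row operations turn the recoverable sources into separate outputs, independent of the others. Each of them has the same entropy as its rearrangement. Translating a source only translates $\A X$. The condition is therefore sufficient.

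Conversely, assume equality. We first reduce to an integer order $K\geq2$. If $\alpha$ is not an integer, then $\alpha>m$; take an integer $K>\alpha$. For small $c>0$, the function $v^\alpha-cv^K$ has nonnegative derivatives of orders $1,\ldots,m+1$ on the interval of Remark~\ref{rem-range}. Applying~\eqref{phi} to it gives $\int p^K\geq\int q^K$, so equality holds at order $K$ as well.

Up to a constant, $\int p^K$ is the integral of $\prod_{j,k}f_j(x_{jk})$ over the space $V$ of $n\times K$ arrays whose columns all have the same image under $\A$. Let $E_j(r)=\{f_j>f_j^\star(r)\}$, a set of measure $2r$. Then $f_j=\int\one_{E_j(r)}\,d\nu_j(r)$, where $\nu_j=-df_j^\star$ has full support in $(0,\infty)$. By~\cite{BLL74},
\begin{equation}\label{sets}
\int_V\prod_{j,k}\one_{E_j(r_{jk})}(x_{jk})\leq\int_V\prod_{j,k}\one_{[-r_{jk},r_{jk}]}(x_{jk}).
\end{equation}
Both sides are continuous in the radii, and their integrals against the product of the measures $\nu_j$ agree. Hence~\eqref{sets} is an equality for all radii.

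Let $X_j$ be present and unrecoverable. The row space contains a vector $w$ of minimal support with $w_j\neq0$, and this support has at least two elements. On $V$ we have
\begin{equation}\label{relation}
\sum_iw_i(x_{i1}-x_{i2})=0 .
\end{equation}
By minimality, this is up to a factor the only linear relation among the coordinates that appear in it. Add further coordinates, without creating a new relation, until the family spans the dual of $V$.

Take the radii of all coordinates outside this family so large that their constraints are redundant on the right of~\eqref{sets}. Dropping these constraints can only increase the left side. So, by~\cite{BLL74} again, equality also holds for the family alone. The added coordinates now factor out, and we are left with equality for the convolution of the sets $w_iE_i(r_{i1})$ and $-w_iE_i(r_{i2})$ with $w_i\neq0$. There are at least four of them.

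Given $r>0$, choose $r_{j1}$ near $r$, and choose the other radii so that $|w_i|r_{ik}=|w_j|r$. By Burchard's theorem, the sets $E_i(r_{ik})$ are intervals whose centers satisfy~\eqref{relation}. Varying $r_{j1}$ alone shows that the center of $E_j(r)$ is locally constant in $r$, hence constant. So $f_j$ is a translate of $f_j^\star$.
\end{IEEEproof}

\section{Extension to Complex and Vector Sources}

Now let the sources take values in $\R^d$, and let $\A X=(\sum_jA_{ij}X_j)_{i\leq m}\in(\R^d)^m$. The case $d=2$ is that of complex sources. The superlevel sets of $f_j^\star$ are centered balls. Although the mixture has dimension $md$, the threshold remains $m$.

\begin{theorem}
Let $d\geq1$, $m\geq2$ and $\alpha\in\Wm$. Inequality~\eqref{R} holds for every real matrix of rank $m$ and all independent sources with densities on $\R^d$.
\end{theorem}

\begin{IEEEproof}
As before, it suffices to treat finite $\alpha$ and bounded, compactly supported simple functions. We first show that Steiner symmetrization of all the $f_j$ along a common direction does not decrease $\int p^\alpha$. Write the points of $\R^d$ as $(x,x')$, with $x$ along that direction. By the approximation of \S\ref{stepA}, we may assume that
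\[
f_j(x,x')=\sum_Qf_{jQ}(x)\one_Q(x'),
\]
where $Q$ runs over finitely many disjoint cubes and each $f_{jQ}$ is a step function. Slide the intervals of all the $f_{jQ}$ together, as in \S\ref{stepB}. For fixed $y'\in(\R^{d-1})^m$, the function $y\mapsto p(y,y')$ on $\R^m$ has the form~\eqref{pt}, with nonnegative weights that depend on $y'$ but not on $t$. Apply Lemma~\ref{lem-mono} and integrate over $y'$.

Finally, a suitable sequence of Steiner symmetrizations makes all the $f_j$ converge to the $f_j^\star$ in $L^1$~\cite{BLL74}. They remain uniformly bounded, so we may pass to the limit.
\end{IEEEproof}

\section{Application to Blind Source Extraction}

In~\cite{RZ19}, the contrast for extracting $m$ out of $n$ sources contains the term
\[
\mathcal C_h=h(\A X)-h(\A X^G).
\]
By Theorem~\ref{thm-low}, symmetric unimodal sources are not always the least favorable ones for this term: rearrangement can increase it. There is nevertheless a lower bound on $\mathcal C_h$ that depends only on the rearrangements.

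We work in the setting of~\cite{RZ19}. Each density is continuous and positive inside its support interval, all sources have the same finite entropy $h$, and $\A$ has orthonormal rows. Thus $h(\A X^G)=mh$. Let the $Z_j$ be independent standard normal variables, with density $\gamma$, and let $T_j$ be the increasing map such that $T_j(Z_j)$ has density $f_j$. Put
\begin{gather*}
\lambda_j=T_j'(Z_j)=\gamma(Z_j)/f_j(T_j(Z_j)),\\
\mathcal B(f)=\frac m2\log(2\pi e)+\E\log\det\bigl(\A\,\diag(\lambda_j)\,\A^t\bigr).
\end{gather*}
The transportation argument of~\cite[\S II]{RZ19} shows that $h(\A X)\geq\mathcal B(f)$.

\begin{theorem}
Under these assumptions,
\[
h(\A X)\geq\mathcal B(f)\geq\mathcal B(f^\star)\geq mh .
\]
The last inequality is strict unless $f_j^\star$ is normal for every present and unrecoverable source.
\end{theorem}

\begin{IEEEproof}
As a function of $t=\log\lambda_j$ alone, the log-determinant has the form $\log(a+be^t)$ with $a,b\geq0$. It is convex and Lipschitz, and it is strictly convex exactly when $X_j$ is present and unrecoverable. Now
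\[
\log\lambda_j=\log\gamma(Z_j)-\log f_j(T_j(Z_j)).
\]
Replacing $f_j$ by $f_j^\star$ changes the law of neither term, and makes both of them nonincreasing functions of $|Z_j|$. Among couplings with given marginals, the comonotone one minimizes the mean of every convex function of the difference~\cite{Lorentz53}. Doing this for one source at a time gives $\mathcal B(f)\geq\mathcal B(f^\star)$.

For $f^\star$, replace each $\log\lambda_j$ in turn by its mean $h-\frac12\log(2\pi e)$. Jensen's inequality and $\A\A^t=\mathbf I_m$ give $\mathcal B(f^\star)\geq mh$. Equality forces $\lambda_j$ to be constant for every present and unrecoverable source. Then $T_j$ is affine and $f_j^\star$ is normal.
\end{IEEEproof}

Hence $\mathcal C_h\geq\mathcal B(f^\star)-mh\geq0$. At Shannon's order, rearrangement can raise the entropy of the mixture, but it cannot raise the transportation bound on that entropy.

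\end{document}
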